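# A Short Proof of the Linear Convergence of a Derivative-Free Descent Method for Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Solodov proved that a derivative-free descent method for the implicit Lagrangian converges globally at a linear rate. Their assumptions are that the mapping is strongly monotone, that the mapping and its Jacobian are Lipschitz continuous near the initial level set, and that a parameter in the search direction is small enough. We give a short, self-contained proof. It rests on one observation: the scalar function underlying the implicit Lagrangian is strongly convex along every line parallel to the diagonal. The proof needs no region-by-region computation, no error bound theorem and no compactness. It also shows that the assumptions on the Jacobian, including its existence, can be dropped.

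**Keywords:** complementarity problems, implicit Lagrangian, derivative-free descent, strong monotonicity, linear convergence

## 1. Introduction

Given a continuous mapping $F:\Re^n\to\Re^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Equivalently, the residual $r(x):=\min\{x,F(x)\}$ must vanish. We are concerned with mappings that are *strongly monotone* with modulus $\mu>0$:

$$\langle F(y)-F(x),y-x\rangle\ge\mu\|y-x\|^2\qquad\forall\,x,y\in\Re^n. \tag{2}$$

For a fixed $\alpha>1$, the *implicit Lagrangian* of [9] is

$$M(x):=\langle x,F(x)\rangle+\frac1{2\alpha}\Big(\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2\Big).$$

Yamashita and Fukushima [12] found a descent direction for $M$ that can be computed from values of $F$ alone. Mangasarian and Solodov [10, Theorem 3] combined it with a new linesearch and obtained a global linear rate. They assume that $F$ is strongly monotone, that $F$ and $\nabla F$ are Lipschitz continuous near the initial level set, and that a parameter $\beta$ in the direction is small. Our purpose is to give a simpler proof of their theorem.

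The proof in [10] examines four regions of the plane and imports four results:

- a projection inequality of Gafni and Bertsekas;
- the comparison of $M$ with $\|r\|^2$ from [7];
- the boundedness of the level sets of $M$ from [3];
- Pang's error bound for strongly monotone problems.

We rely on none of these. First, the quantity tested in the linesearch is built from the derivative of a scalar function along the diagonal, and in that direction the function is strongly convex. A one-variable integration therefore replaces the four regions and the first two imported results. Second, we expand $M$ in the pair $(x,F(x))$ rather than in $x$. This removes the Jacobian, together with the need for a bounded set on which $\nabla M$ is Lipschitz continuous. Third, we sum the steps, a standard device in the analysis of descent methods (see, e.g., [8]). This makes the error bound unnecessary and proves along the way that a solution exists. From [10] we retain the general plan: a positive definite quadratic form bounds the stepsizes away from zero, and the linesearch test then gives the rate.

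Linear rates have since been obtained for other derivative-free methods. Different merit functions are used in [11, 1]. Li and Ng [5] treat generalized D-gap functions for variational inequalities, with a linear rate for smooth, strongly monotone mappings having a locally Lipschitz Jacobian. Li, Meng and Yang [6] obtain a linear rate for nonsmooth mappings, for a method that switches between two directions, by means of subdifferential calculus and the Kurdyka–Łojasiewicz inequality. Thus a linear rate without differentiability is not in itself new. To our knowledge, however, these works do not supply a shorter proof for the method of [10].

As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, minima of vectors are taken componentwise, and $z_+:=\max\{z,0\}$. A nonnegative sequence converges to zero Q-linearly if each term is at most a fixed factor $q<1$ times the preceding one. A sequence converges R-linearly if its distance from the limit is bounded by a geometric sequence with ratio less than one.

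## 2. The Descent Method and Its Rate of Convergence

We have $M(x)=\sum_{j=1}^n\psi(x_j,F_j(x))$, where

$$\psi(a,b):=ab+\frac1{2\alpha}\Big((a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\Big).$$

Since $a-(a-c)_+=\min\{a,c\}$, the partial derivatives of $\psi$ are

$$\psi_a=\min\{\alpha a,b\}-\min\{a/\alpha,b\},\qquad \psi_b=\min\{a,\alpha b\}-\min\{a,b/\alpha\}. \tag{3}$$

In particular, $\nabla\psi$ is Lipschitz continuous on $\Re^2$, with a constant $K$ depending only on $\alpha$. Adding the two formulas gives

$$\psi_a+\psi_b=(1-1/\alpha)\big(\min\{\alpha a,b\}+\min\{a,\alpha b\}\big). \tag{4}$$

The following lemma contains everything else we need about $\psi$. Its first assertion is from [4, 12] and its second from [7]. The left inequality of the third follows, up to a constant factor, from [10]. What we contribute is the common proof of the last two assertions.

**LEMMA 1** *Let $\alpha>1$ and $m:=2(1-1/\alpha)$. At every $(a,b)\in\Re^2$, with $\rho:=\min\{a,b\}$:*

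1. $\psi_a\psi_b\ge0$.
2. $m\rho^2\le2\psi\le\alpha m\rho^2$.
3. $2m\psi\le(\psi_a+\psi_b)^2\le2\alpha m\psi$.

**Proof:** If $\psi_a>0$, then (3) forces $\alpha a>a/\alpha$ and $b>a/\alpha$. Hence $a>0$ and $b>0$, and so $\psi_b\ge0$ by (3). Symmetrically, $\psi_b>0$ implies $\psi_a\ge0$. This proves the first assertion.

Now restrict $\psi$ to the line through $(a,b)$ parallel to the diagonal:

$$g(s):=\psi(a-\rho+s,\;b-\rho+s).$$

Then $g(\rho)=\psi(a,b)$ and $g'(\rho)=(\psi_a+\psi_b)(a,b)$. One of the numbers $a-\rho$, $b-\rho$ is zero and the other is nonnegative, so the definition of $\psi$ and (4) give $g(0)=g'(0)=0$. Along the line, each minimum in (4) is a continuous piecewise linear function of $s$ whose slopes are $1$ or $\alpha$. Therefore, except at finitely many points,

$$m\le g''\le\alpha m.$$

Integrating twice gives the second assertion. Moreover, $g'$ does not change sign between $0$ and $\rho$, so the third follows by comparing

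$$g(\rho)=\int_0^\rho g'(s)\,ds\qquad\text{with}\qquad g'(\rho)^2=2\int_0^\rho g''(s)\,g'(s)\,ds.\qquad\square$$

Let $u=u(x)$ and $v=v(x)$ be the vectors with components $\psi_a(x_j,F_j(x))$ and $\psi_b(x_j,F_j(x))$, respectively. By Lemma 1, $M$ is nonnegative, it vanishes exactly at the solutions of (1), and

$$\langle u,v\rangle\ge0,\qquad 2mM(x)\le\|u+v\|^2\le2\alpha mM(x). \tag{5}$$

In this notation the method of [10] reads as follows.

**ALGORITHM 1** *Fix $x^0\in\Re^n$, $\gamma\in(0,1)$ and $\beta>0$, and put $d(x):=-v(x)-\beta u(x)$. Given $x^i$, let $\eta_i$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which the test*

$$M(x)-M(x+t\,d(x))\ge t^2\|u(x)+v(x)\|^2 \tag{6}$$

*holds at $x=x^i$. Set $x^{i+1}:=x^i+\eta_i\,d(x^i)$.*

Because $\langle u,v\rangle\ge0$, expanding the squares shows that

$$\min\{1,\beta\}\,\|u+v\|\le\|d\|\le\kappa\|u+v\|,\qquad\text{where }\kappa:=\max\{1,\beta\}. \tag{7}$$

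Let $\mathcal L:=\{x\mid M(x)\le M(x^0)\}$ be the initial level set. The proof uses only a Lipschitz bound for $F$ near $\mathcal L$, so we state the theorem in that form. The result of [10] is Corollary 1 below.

**THEOREM 1** *Let $F$ be continuous and strongly monotone with modulus $\mu>0$. Suppose that, for some $\ell,\delta>0$,*

$$\|F(y)-F(x)\|\le\ell\|y-x\|\qquad\text{whenever }x\in\mathcal L\text{ and }\|y-x\|\le\delta. \tag{8}$$

*If $0<\beta<4\mu/\ell^2$, then Algorithm 1 is well defined, $\{M(x^i)\}$ converges to zero Q-linearly, and $\{x^i\}$ converges R-linearly to the unique solution of NCP($F$).*

**Proof:** We first show that all sufficiently small stepsizes pass the test (6), uniformly on $\mathcal L$. Take $x\in\mathcal L$ and $t>0$ with $t\|d\|\le\delta$, and put $h:=F(x+td)-F(x)$. By (2) and (8),

$$\langle d,h\rangle\ge\mu t\|d\|^2,\qquad\|h\|\le\ell t\|d\|.$$

The Lipschitz continuity of $\nabla\psi$ gives $\psi(z+w)\le\psi(z)+\langle\nabla\psi(z),w\rangle+\frac K2\|w\|^2$ for all $z,w\in\Re^2$. Taking $z=(x_j,F_j(x))$ and $w=(td_j,h_j)$ and summing over $j$, we get

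$$M(x+td)-M(x)\le t\langle u,d\rangle+\langle v,h\rangle+\frac K2(1+\ell^2)\,t^2\|d\|^2. \tag{9}$$

Since $d=-v-\beta u$,

$$\begin{aligned}
\langle u,d\rangle&=-\langle u,v\rangle-\beta\|u\|^2\le-\beta\|u\|^2,\\
\langle v,h\rangle&=-\langle d,h\rangle-\beta\langle u,h\rangle\le-\mu t\|d\|^2+\beta\ell t\|u\|\|d\|.
\end{aligned}$$

Thus the first two terms on the right of (9) add up to at most

$$-t\big(\beta\|u\|^2-\beta\ell\|u\|\|d\|+\mu\|d\|^2\big).$$

The expression in parentheses is a positive definite quadratic form in $(\|u\|,\|d\|)$, because $\beta\ell^2<4\mu$. As $u+v=(1-\beta)u-d$, it is at least $\lambda\|u+v\|^2$ for some $\lambda>0$ depending only on $\beta,\ell,\mu$. With $C:=K(1+\ell^2)\kappa^2/2$, we conclude from (7) and (9) that

$$M(x)-M(x+td)\ge(\lambda t-Ct^2)\|u+v\|^2. \tag{10}$$

Fix $\tau\in(0,1/2]$ so small that $(1+C)\tau\le\lambda$ and $\tau\kappa\sqrt{2\alpha mM(x^0)}\le\delta$. By (5) and (7), the second condition ensures that $t\|d(x)\|\le\delta$ for all $x\in\mathcal L$ and $t\in(0,\tau]$. By (10), the first then ensures that (6) holds for all such $x$ and $t$. By induction, the algorithm is well defined, the iterates stay in $\mathcal L$, and $\eta_i\ge\gamma\tau$.

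Both rates now follow from the test itself. By (6) and (5),

$$M(x^{i+1})\le q\,M(x^i),\qquad q:=1-2m\gamma^2\tau^2\in(0,1),$$

which is the Q-linear convergence. By (7), (6) and $M\ge0$,

$$\|x^{i+1}-x^i\|^2\le\kappa^2\eta_i^2\|u(x^i)+v(x^i)\|^2\le\kappa^2M(x^i)\le\kappa^2M(x^0)\,q^i.$$

Summing the step lengths shows that $\{x^i\}$ has a limit $x^*$ and that

$$\|x^i-x^*\|\le\frac{\kappa\sqrt{M(x^0)}}{1-\sqrt q}\;q^{i/2}.$$

By continuity $M(x^*)=0$, so $x^*$ solves (1). Finally, any two solutions $x^*$ and $\bar x$ coincide, since (2) gives

$$\mu\|x^*-\bar x\|^2\le-\langle F(x^*),\bar x\rangle-\langle F(\bar x),x^*\rangle\le0.\qquad\square$$

To recover the statement of [10], let $D:=\sup_{x\in\mathcal L}\|d(x)\|$, which is finite by (5) and (7), and let $\mathcal B:=\mathcal L+\{z\mid\|z\|\le D\}$. The range of $\beta$ below contains the range $\beta\le2\mu/\nu^2$ given in [10].

**COROLLARY 1** ([10, Theorem 3]) *Let $F$ be continuously differentiable and strongly monotone with modulus $\mu>0$, and let $F$ and $\nabla F$ be Lipschitz continuous on $\mathcal B$ with constant $L$. Then $\nu:=\sup_{x\in\mathcal L}\|\nabla F(x)\|$ is finite, and the conclusions of Theorem 1 hold if $0<\beta<4\mu/\nu^2$.*

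**Proof:** If $M(x^0)=0$, then $x^0$ is a solution, unique as shown above. In that case $\mathcal L=\{x^0\}$ and the iterates are constant. Otherwise $D>0$ by (5) and (7). The set $\mathcal B$ contains the ball of radius $D$ about each point of $\mathcal L$, so $\nu\le L$. For $0<\delta\le D$ we have $\|\nabla F\|\le\nu+L\delta$ on the ball of radius $\delta$ about each point of $\mathcal L$. Hence (8) holds with $\ell=\nu+L\delta$, and $\beta\ell^2<4\mu$ once $\delta$ is small enough. $\square$

This completes the proof of the theorem of [10]. We add that (8) holds automatically, for some $\ell$ and $\delta$, if the strongly monotone mapping $F$ is locally Lipschitz continuous. The reason is that $\mathcal L$ is compact. This is known for smooth $F$ [3], and the usual truncation argument (cf. [2, 3]) needs only continuity.

Indeed, by Lemma 1 there is an $R$ with $\|r(x)\|\le R$ on $\mathcal L$. Given $x\in\mathcal L$, set $y_j:=x_j$ if $x_j\le F_j(x)$ and $y_j:=0$ otherwise. Then $\|y\|\le R$, and $F_j(x)=r_j(x)$ wherever $x_j\ne y_j$. Therefore

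$$\mu\|x-y\|^2\le\langle r(x)-F(y),x-y\rangle\le\Big(R+\max_{\|z\|\le R}\|F(z)\|\Big)\|x-y\|,$$

so the closed set $\mathcal L$ is bounded. A locally Lipschitz mapping is Lipschitz continuous on a compact neighborhood of $\mathcal L$, which gives (8). If $F$ is continuously differentiable, the uniform continuity of $\nabla F$ on such a neighborhood gives (8) for any $\ell>\nu$, with $\delta$ small enough. The Lipschitz assumptions in Corollary 1 can therefore be deleted.

## 3. Concluding Remarks

The linear rate of the method of Mangasarian and Solodov follows from three properties of the scalar function $\psi$. Its gradient is Lipschitz continuous, its partial derivatives never have opposite signs, and it is strongly convex along the diagonal direction, with minimum value zero at the complementary pairs. The mapping $F$ enters the descent estimate only through two inequalities for a single difference $F(x+td)-F(x)$. As a result, the theorem holds for every locally Lipschitz, strongly monotone $F$, provided that $\beta$ is small enough. We have not addressed the question, raised in [10], of replacing strong monotonicity by the uniform P-property.

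## References

1. J.-S. Chen, H.-T. Gao, and S. Pan, An R-linearly convergent derivative-free algorithm for nonlinear complementarity problems based on the generalized Fischer–Burmeister merit function, Journal of Computational and Applied Mathematics, vol. 232, pp. 455–471, 2009.
2. C. Geiger and C. Kanzow, On the resolution of monotone complementarity problems, Computational Optimization and Applications, vol. 5, pp. 155–173, 1996.
3. H. Jiang, Unconstrained minimization approaches to nonlinear complementarity problems, Journal of Global Optimization, vol. 9, pp. 169–181, 1996.
4. C. Kanzow, Nonlinear complementarity as unconstrained optimization, Journal of Optimization Theory and Applications, vol. 88, pp. 139–155, 1996.
5. G. Li and K.F. Ng, Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems, SIAM Journal on Optimization, vol. 20, pp. 667–690, 2009.
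6. M.H. Li, K.W. Meng, and X.Q. Yang, Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, Journal of Global Optimization, 2025, doi:10.1007/s10898-025-01558-6; arXiv:2212.02759.
7. Z.-Q. Luo, O.L. Mangasarian, J. Ren, and M.V. Solodov, New error bounds for the linear complementarity problem, Mathematics of Operations Research, vol. 19, pp. 880–892, 1994.
8. Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, Annals of Operations Research, vol. 46, pp. 157–178, 1993.
9. O.L. Mangasarian and M.V. Solodov, Nonlinear complementarity as unconstrained and constrained minimization, Mathematical Programming, vol. 62, pp. 277–297, 1993.
10. O.L. Mangasarian and M.V. Solodov, A linearly convergent derivative-free descent method for strongly monotone complementarity problems, Computational Optimization and Applications, vol. 14, pp. 5–16, 1999.
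11. K. Yamada, N. Yamashita, and M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, Technical Report 98013, Department of Applied Mathematics and Physics, Kyoto University, 1998.
12. N. Yamashita and M. Fukushima, On stationary points of the implicit Lagrangian for nonlinear complementarity problems, Journal of Optimization Theory and Applications, vol. 84, pp. 653–663, 1995.
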